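\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\eE{\mathbb{E}}
\def\cE{\mathcal{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Rigidity of Equivariant Priors and Denoisers on the Pixel Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Equivariant restoration methods average a denoiser over transformations that are assumed to preserve the image prior. We determine which orthogonal transformations can do so. Consider a stationary non-Gaussian gray-level prior with exponentially decaying cumulants and correlated neighboring pixels. Up to whole-pixel translations, it has finitely many orthogonal symmetries. If it is invariant under flips and quarter turns, it has no others, except for a possible change of sign. This classification is stable: an approximate symmetry is piecewise close to exact ones, outside a set of pixels whose size is at most proportional to the squared error.

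We deduce two bounds that hold for every orthogonal interpolation scheme of bounded spatial precision. First, fix a nonlinear convolutional denoiser with finite receptive field whose linear part couples neighboring pixels. On large white-noise images, its smallest squared equivariance error per pixel for a rotation of angle $|\vartheta|\le\pi/4$ is of order $|\vartheta|$. Second, for priors as above with a finite dependence range, Equivariant Regularization by Denoising with uniformly random rotations has a bias per pixel that persists on large images and at small noise levels.
\end{abstract}

\section{Introduction}
A restoration method estimates an image $x\in\R^d$ from a degraded observation by combining a data-fidelity term with a prior $p$. In Regularization by Denoising~\cite{romano}, the prior enters only through a denoiser. Equivariant variants transform the image at random before each call to the denoiser~\cite{terris}. Renaud, Leclaire and Papadakis~\cite{rlp} unified these variants under the name ERED. They allow a general law $\pi$ on the transformations, and they prove consistency at small noise levels when the prior is \emph{$\pi$-equivariant}. Later analyses build on the same notion~\cite{rglp,xu}.

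\textbf{The choice of transformations}
This theory does not say which laws $\pi$ satisfy its hypothesis. Flips, quarter turns and whole-pixel translations are natural candidates. One would also like to use rotations by arbitrary angles, which are the motivating example of an infinite set of isometries in~\cite{rlp}. In the experiments of that paper, however, subpixel rotations gain less than flips in deblurring and lose about $0.2$ dB in denoising. Its authors suspect that the image distribution is not equivariant for them. This could be an accident of the dataset or of the interpolation method. We show that, for a large class of models, such a failure is forced by the grid.

\textbf{Known obstructions}
Aliasing prevents usual convolutional networks from commuting with small or subpixel shifts~\cite{azulay,mcgreivy}. For rotations, upper bounds on the equivariance error are available for suitable architectures and smooth images~\cite{fu}. These works fix the way in which the transformation acts on images, so they do not exclude a better discretization. In statistics, non-Gaussianity is known to restrict linear symmetries when components are independent~\cite{comon,lii} or when cumulants have prescribed zeros~\cite{mesters}.

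The closest results come from physics. The Coleman--Mandula theorem~\cite{cm} limits the symmetries of an interacting relativistic theory, and it is the model for our classification. On a lattice, Kato, Sakamoto and So~\cite{kato} used analyticity in frequency to prove that no nontrivial local, translation-invariant operator satisfies the Leibniz rule for a local product. This is an obstruction to infinitesimal translations. Our transformations need not be infinitesimal, local or translation-invariant, and they need not be exact symmetries.

\textbf{Contributions}
\textbf{(1)} We classify the orthogonal operators that preserve a convolution kernel and one stationary tensor of order at least three, under a locality and connectivity assumption (Theorem~\ref{thm:exact}).
\textbf{(2)} Under the same assumption, we prove that approximate symmetries are piecewise close to exact ones, with a linear bound on the exceptional set (Theorem~\ref{thm:stable}).
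\textbf{(3)} For a fixed nonlinear convolutional denoiser that couples the pixels, we find the order of the smallest white-noise equivariance error over all orthogonal discretizations of a rotation with a given precision (Theorem~\ref{thm:net}).
\textbf{(4)} For correlated non-Gaussian priors with a finite dependence range, we bound the bias of ERED from below, uniformly for small noise levels (Theorem~\ref{thm:prior}).

\section{Background on Equivariant Regularization by Denoising}
Let $p_\sigma$ be the density of $X+\sigma Z$, where $X\sim p$ and $Z\sim\mathcal N(0,I_d)$ are independent, and let $r_\sigma=-\log p_\sigma$. For a law $\pi$ on the orthogonal group $O(d)$, the equivariant regularization, score and denoiser of~\cite{rlp} are
\[
r_\sigma^\pi(x)=\eE_{G\sim\pi}\,r_\sigma(Gx),\qquad
s_\sigma^\pi=\nabla r_\sigma^\pi,\qquad
\tilde D(x)=\eE_{G\sim\pi}\,G^TD(Gx).
\]
With the Minimum Mean Square Error (MMSE) denoiser $D_\sigma^*$, ERED is a stochastic gradient descent in which $r_\sigma^\pi$ replaces $r_\sigma$. A positive density $p$ is called $\pi$-equivariant if $\log p=\eE_{G\sim\pi}\log(p\circ G)$. For orthogonal transformations, this property reduces to invariance.

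\begin{proposition}\label{prop:jensen}
Let $\pi$ be a law on $O(d)$. If $p$ is $\pi$-equivariant, then $p\circ G=p$ a.e.\ for $\pi$-almost every $G$.
\end{proposition}
\begin{proof}
Jensen's inequality gives $p\le\eE_\pi(p\circ G)$. Both sides have integral one, so equality holds a.e. By the equality case, $p(Gx)=p(x)$ for almost every $(G,x)$. \qed
\end{proof}

\begin{remark}
Orthogonality is necessary if a linear map $G$ is to preserve the law $p_\sigma$ at two noise levels. Indeed, if $p$ has covariance $\Sigma$, the identity $G(\Sigma+\sigma^2I)G^T=\Sigma+\sigma^2I$ for two values of $\sigma$ gives $GG^T=I$.
\end{remark}

\section{Symmetries of stationary image models}
We first work on the infinite grid $\Z^\nu$, where no obstruction can come from the image boundary. \vspace*{0.3cm}

\noindent{\em Notations}
The real space $\ell^2=\ell^2(\Z^\nu)$ has basis $(\delta_n)$, and $|n|$ is the sup norm of $n$. Translations are defined by $\tau_a\delta_n=\delta_{n+a}$. A \emph{grid isometry} is an operator $\delta_n\mapsto\delta_{Mn+a}$, where $M$ is a signed permutation matrix. We write $\hat x(k)=\sum_nx(n)e^{-ik\cdot n}$ for $k\in\T=(\R/2\pi\Z)^\nu$, and we equip $\T$ with its Haar probability. A \emph{convolution} is a bounded operator that commutes with translations. We identify it with its symbol in $L^\infty(\T)$. Operators are complexified when needed. The modulation $(\mu_qx)(n)=e^{iq\cdot n}x(n)$ satisfies $\mu_q^*f\mu_q=f(\cdot+q)$ for every convolution $f$.

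\subsection{Local non-Gaussian models}
A model is a pair $(h,t)$. The first element is a real summable kernel, which defines $H=\sum_ah(a)\tau_a$. The second is a real array $t(n_0,\dots,n_m)$, with $m\ge2$, that is unchanged when all indices are translated together. We require that $\|t\|_1=\sum|t(0,n_1,\dots,n_m)|$ be finite, but not that $t$ be symmetric. Its multilinear form and its polyspectrum are
\begin{align*}
T(x_0,\dots,x_m)&=\sum t(n_0,\dots,n_m)\,x_0(n_0)\cdots x_m(n_m),\\
\hat t(k_1,\dots,k_m)&=\sum t(0,n_1,\dots,n_m)\,e^{-i(k_1\cdot n_1+\dots+k_m\cdot n_m)}.
\end{align*}
For $i\ne j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:holder}
|T(x_0,\dots,x_m)|\le\|t\|_1\,\|x_i\|\,\|x_j\|\prod_{l\ne i,j}\|x_l\|_\infty .
\end{equation}

\begin{definition}[Symmetry group]
The group $\Gamma$ consists of the orthogonal operators $U$ on $\ell^2$ such that $UH=HU$ and $T(Ux_0,\dots,Ux_m)=T(x_0,\dots,x_m)$ for all $x_0,\dots,x_m$.
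\end{definition}

\begin{assumption}\label{ass:model}
\textbf{(a)} The symbol $\hat h$ has no nonzero period in $\T$. It is real-analytic on a set $O\subset\T$ with finite complement, and $O=\T$ if $\nu=1$.
\textbf{(b)} The polyspectrum $\hat t$ is nonzero almost everywhere.
\end{assumption}

A vector $q$ is a period of $\hat h$ exactly when $e^{iq\cdot a}=1$ on the support of $h$. The absence of periods therefore means that this support generates $\Z^\nu$. It is enough that $h$ couples nearest neighbors. If $h$ and $t\ne0$ decay exponentially, then $\hat h$ and $\hat t$ are analytic, and the rest of the assumption is automatic.

The main example is a centered stationary non-Gaussian field $X$ with exponentially decaying cumulants and correlated nearest neighbors. Take its covariance for $h$, and a nonzero cumulant of order $m+1\ge3$ for $t$. Such a cumulant exists because Gaussian laws are determined by their moments. Every orthogonal operator that preserves the law of the process $(\langle x,X\rangle)_{x\in\ell^2}$ then belongs to $\Gamma$.

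\subsection{Classification of exact symmetries}

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass:model}, the following statements hold.

\textbf{(i)} For each $U\in\Gamma$, there are $M\in GL_\nu(\Z)$ and a homomorphism $\chi:\Z^\nu\to\{\pm1\}$ such that $U\tau_aU^*=\chi(a)\tau_{Ma}$ for all $a$.

\textbf{(ii)} The homomorphism $U\mapsto M$ has finite image, and its kernel is contained in $\{\pm\tau_a:a\in\Z^\nu\}$. Hence translations have finite index in $\Gamma$.

\textbf{(iii)} If $\Gamma$ contains the grid isometries, then every element of $\Gamma$ is a grid isometry or the opposite of one.
\end{theorem}

Finite subgroups of $GL_2(\Z)$ have order at most $12$. A planar model thus has at most $24$ symmetries up to translations.

The difficulty is that $U$ is an arbitrary operator, with no given relation to pixel positions. We recover positions from $T$. For $0\le i\le m$, define $V_i:\ell^2\to(\ell^2)^{\otimes m}$ by $\langle V_ix_i,\bigotimes_{l\ne i}x_l\rangle=T(x_0,\dots,x_m)$. This operator is a sum of isometries with coefficients $t(0,n_1,\dots,n_m)$, so $\|V_i\|\le\|t\|_1$. For $V=V_0$ we have
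\begin{equation}\label{eq:V}
\widehat{Vx}(k_1,\dots,k_m)=\hat t(k_1,\dots,k_m)\,\hat x(k_1+\dots+k_m),
\end{equation}
and $VU=U^{\otimes m}V$ for $U\in\Gamma$. For a bounded operator $A$ on $\ell^2$, set
\[
\cE(A)=V^*(A\otimes I)V,
\]
where $I$ acts on the last $m-1$ factors. Then
\begin{equation}\label{eq:cov}
U\cE(A)U^*=\cE(UAU^*)\qquad(U\in\Gamma).
\end{equation}

Call $A$ \emph{regular} if $\|\mu_q^*A\mu_q-A\|\to0$ as $q\to0$. This is a classical way of saying that $A$ acts almost locally~\cite{rrs}. Regular operators form a $*$-algebra that contains $H$. Recovering a geometry from an algebra of local operators is also the theme of~\cite{sw}. The next three lemmas hold under Assumption~\ref{ass:model} and are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:regular}
The operator $\cE(A)$ is regular for every bounded $A$. Moreover, $\cE(\mu_q)=\kappa_q\mu_q$ for a convolution $\kappa_q$ whose symbol $\kappa_q(k)$ is continuous in $(q,k)$, and $\kappa_0>0$ almost everywhere.
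\end{lemma}

\begin{lemma}\label{lem:commutant}
The derivatives $\partial^\alpha\hat h$, $|\alpha|\ge0$, separate the points of $O$. Every regular operator that commutes with $H$ is a convolution.
\end{lemma}

\begin{lemma}\label{lem:scalar}
\textbf{(a)} Every convolution in $\Gamma$ has the form $\pm\tau_b$.
\textbf{(b)} If a bounded operator $Q$ commutes with $H$ and satisfies $VQ=(Q\otimes I)V$, then $Q$ is a multiple of the identity.
\end{lemma}

We also use the following standard fact. Countably many Borel functions that separate the points of a Borel subset of $\T$ of full measure generate the Borel $\sigma$-algebra modulo null sets. Their spectral projections therefore generate $L^\infty(\T)$ as a von Neumann algebra.

\begin{proof}[of Theorem~\ref{thm:exact}]
Let $U\in\Gamma$. By Lemma~\ref{lem:regular}, the operators
\[
P_q=\cE(\mu_q)\cE(\mu_q)^*=|\kappa_q|^2,\qquad
P_q'=\cE(\mu_q)H\cE(\mu_q)^*=|\kappa_q|^2\,\hat h(\cdot-q)
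\]
are convolutions. Their conjugates $UP_qU^*$ and $UP'_qU^*$ thus commute with $H$. These conjugates are regular by~\eqref{eq:cov} and Lemma~\ref{lem:regular}. By Lemma~\ref{lem:commutant}, they are convolutions.

Let $q$ range over a countable dense subset of $\T$. Suppose that all the symbols $P_q,P'_q$ agree at two points $k,k'$ of $O\cap\{\kappa_0>0\}$. For small $q$ we have $\kappa_q(k)\ne0$, hence $\hat h(k-q)=\hat h(k'-q)$. By continuity this holds for all $q$ near $0$, and Lemma~\ref{lem:commutant} gives $k=k'$. These symbols therefore generate $L^\infty(\T)$, and $UL^\infty(\T)U^*\subset L^\infty(\T)$.

In particular, $U\tau_aU^*$ is a convolution in $\Gamma$. By Lemma~\ref{lem:scalar}(a) it equals $\chi(a)\tau_{Ma}$ for a unique sign $\chi(a)$ and a unique vector $Ma$. Uniqueness shows that $\chi$ and $M$ are homomorphisms, and that $U\mapsto M$ is multiplicative. Considering $U^{-1}$ gives $M\in GL_\nu(\Z)$. This proves (i).

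The identity $UHU^*=H$ now reads $h(Ma)=\chi(a)h(a)$. For small $c>0$, the finite set $\{|h|\ge c\}$ generates $\Z^\nu$. Every $M$ permutes this set, so only finitely many $M$ occur. If $M=I$, then $\chi=1$ on this set, hence everywhere. In that case $U$ is a convolution, and Lemma~\ref{lem:scalar}(a) gives (ii).

Finally, the finite group of matrices $M$ preserves a positive definite quadratic form. If it contains all signed permutations, this form is a multiple of the Euclidean one. Every $M$ is then an integer orthogonal matrix, that is, a signed permutation. Statement (iii) follows from (ii). \qed
\end{proof}

\subsection{Examples with more symmetries}
Each of the following models violates one of the hypotheses on the field $X$, and has a much larger symmetry group.

\paragraph{Gaussian fields}
A centered stationary Gaussian field is preserved by every orthogonal convolution, including Fourier subpixel shifts.

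\paragraph{Independent pixels}
An i.i.d.\ field is preserved by all pixel permutations. Here $\hat h$ is constant.

\paragraph{Band-limited fields}
Let $\psi\ne0$ be a real radial Schwartz function on $\R^2$ whose Fourier transform is supported in the unit disc. Let $\Pi$ be a compensated homogeneous Poisson measure, and set $X(n)=\int\psi(y-n)\Pi(dy)$. This field is non-Gaussian, its spectrum has no period, and its cumulants decay faster than any power. We have $\langle x,X\rangle=\int F_x\,d\Pi$ with $\hat F_x=\hat x\hat\psi$. For a rotation $R$ and $b\in\R^2$, define $\widehat{Ux}(k)=e^{-ik\cdot b}\hat x(R^{-1}k)$ on the unit disc and $\widehat{Ux}=\hat x$ elsewhere. Then $U$ is orthogonal and $F_{Ux}(y)=F_x(R^{-1}(y-b))$, so $U$ preserves the law of $X$. Exponential decay thus cannot be replaced by decay faster than any power.

\section{Approximate symmetries: definition and analysis}
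An algorithm does not need exact invariance, and finite images break it at the boundary. We therefore define the \emph{defect} of an orthogonal operator $U$ on $\ell^2$:
\begin{align}
\Delta(U)={}&\sum_{n,n'}\langle(U^*HU-H)\delta_n,\delta_{n'}\rangle^2\nonumber\\
&+\sum_{n_0,\dots,n_m}\big(T(U\delta_{n_0},\dots,U\delta_{n_m})-t(n_0,\dots,n_m)\big)^2 .\label{eq:defect}
\end{align}

\subsection{Piecewise rigidity}
One can cut an image into large pieces and move each piece by a different symmetry. For local kernels, the defect then comes from the cuts. The next theorem says that every operator with a small defect is close to one of this kind. Its name is borrowed from an analogous statement in fracture mechanics~\cite{cgp}.

\begin{theorem}\label{thm:stable}
Under Assumption~\ref{ass:model}, for every $\varepsilon>0$ there is $C_\varepsilon<\infty$, depending only on $(h,t,\varepsilon)$, with the following property. For every orthogonal operator $U$ on $\ell^2$, there is a set $F\subset\Z^\nu$ with
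\[
\#F\le C_\varepsilon\,\Delta(U)
\]
such that, on each nearest-neighbor connected component of $\Z^\nu\setminus F$, a single $g\in\Gamma$ satisfies $\|U\delta_n-g\delta_n\|\le\varepsilon$ at every pixel $n$ of the component.
\end{theorem}

\begin{proof}
Let $\eta_n(U)^2$ be the sum of the terms of~\eqref{eq:defect} in which some index equals $n$. Then $\sum_n\eta_n^2\le(m+1)\Delta$ and $\eta_n(\tau_bU\tau_a)=\eta_{n+a}(U)$. Moreover, $\|(HU-UH)\delta_n\|\le\eta_n$, and
\begin{equation}\label{eq:slice}
|T(Uz_0,\dots,Uz_m)-T(z_0,\dots,z_m)|\le\eta_n\prod_l\|z_l\|\quad\text{if some }z_i=\delta_n.
\end{equation}

\emph{Step 1: a nonzero limit.}
Let $(U_j)$ be orthogonal operators with $\eta_n(U_j)\to0$ for every $n$. We claim that, along a subsequence, suitable translates $\tau_{b_j}U_j$ converge strongly to an element of $\Gamma$. As in concentration-compactness arguments~\cite{lions}, we must exclude that the columns of $U_j$ spread out or split.

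Fix an entry $t(0,n_1,\dots,n_m)=\gamma\ne0$. By~\eqref{eq:holder} and~\eqref{eq:slice},
\[
\|t\|_1\|U_j\delta_0\|_\infty\ge|\gamma|-\eta_0(U_j).
\]
After replacing $U_j$ by $\tau_{b_j}U_j$, we may assume that $|\langle U_j\delta_0,\delta_0\rangle|$ stays away from zero. Along a subsequence, $U_j$ then converges in the weak operator topology to some $W\ne0$. This limit commutes with $H$. So does $W^*$, by Fuglede's theorem, since $H$ is normal.

\emph{Step 2: the limit is a symmetry.}
Let $S$ be a nonempty proper subset of $\{0,\dots,m\}$. Write $T(x_S,y_{S^c})$ for the value of $T$ with arguments $x_l$ for $l\in S$ and $y_l$ for $l\notin S$. If the $x_l$ are finitely supported, \eqref{eq:slice} gives
\[
T((U_jx)_S,y_{S^c})-T(x_S,(U_j^*y)_{S^c})\to0 .
\]
Each of these two terms has an argument that does not depend on $j$. Through the corresponding operator $V_i$, the term is the inner product of a fixed tensor with a tensor product of bounded, weakly convergent sequences. Such a product converges weakly. Hence
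\begin{equation}\label{eq:split}
T((Wx)_S,y_{S^c})=T(x_S,(W^*y)_{S^c}),
\end{equation}
and this identity extends by continuity to all arguments in $\ell^2$.

Let $Q=W^*W$. Taking $S^c=\{i\}$ and $y_i=Wx_i$ in~\eqref{eq:split}, we find
\[
T(Wx_0,\dots,Wx_m)=T(x_0,\dots,Qx_i,\dots,x_m)\qquad(0\le i\le m).
\]
Comparing $i=0$ and $i=1$ gives $VQ=(Q\otimes I)V$. By Lemma~\ref{lem:scalar}(b), $Q=\lambda I$, with $\lambda>0$ because $W\ne0$. So $W$ multiplies $T$ by $\lambda$. Taking instead $S=\{0\}$ and $y_l=Wx_l$ shows that $W$ multiplies $T$ by $\lambda^m$. Since $m\ge2$ and $T\ne0$, we get $\lambda=1$.

Exchanging $S$ and $S^c$ shows that $W^*$ also satisfies~\eqref{eq:split}, so $WW^*=I$ as well. Thus $W\in\Gamma$. Weak convergence of isometries to an isometry is strong, and the claim follows.

\emph{Step 3: a local statement.}
There are $L$ and $\eta>0$, depending on $\varepsilon$, with the following property. If $\eta_{n'}(U)\le\eta$ for all $|n'-n|\le L$, then some $g_n\in\Gamma$ satisfies
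\begin{equation}\label{eq:local}
\|(U-g_n)\delta_{n'}\|\le\varepsilon\qquad\text{for all }|n'-n|\le2 .
\end{equation}
Otherwise, counterexamples for $(L,\eta)=(j,1/j)$, translated to $n=0$, would contradict the claim.

\emph{Step 4: gluing.}
By Theorem~\ref{thm:exact}(ii), $\Gamma$ is a finite union of sets $\{\tau_bg:b\in\Z^\nu\}$. Since $\langle\tau_bg\delta_0,\delta_0\rangle\to0$ as $|b|\to\infty$, only finitely many $g\in\Gamma$ satisfy $\|g\delta_0-\delta_0\|\le1$. By Theorem~\ref{thm:exact}(i), an element that fixes $\delta_a$ for all $|a|\le1$ is the identity. Hence there is $\varepsilon_0>0$ such that
\[
\max_{|a|\le1}\|g\delta_a-\delta_a\|>2\varepsilon_0\qquad\text{for all }g\in\Gamma\setminus\{I\}.
\]
We may assume $\varepsilon\le\varepsilon_0$. Let $F$ be the set of pixels within distance $L$ of some $n'$ with $\eta_{n'}(U)>\eta$. Then
\[
\#F\le(2L+1)^\nu(m+1)\eta^{-2}\Delta(U).
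\]
If $n,n'\notin F$ are neighbors, \eqref{eq:local} shows that $\tau_{-n}g_{n'}^{-1}g_n\tau_n$ moves each $\delta_a$ with $|a|\le1$ by at most $2\varepsilon$. So $g_n=g_{n'}$, and $g_n$ is constant on each component. \qed
\end{proof}

If $\Gamma$ contains the grid isometries, Theorems~\ref{thm:exact} and~\ref{thm:stable} show that all but $C\Delta(U)$ columns of $U$ have an entry of modulus at least $0.9$. Each pixel that an interpolation method spreads more than this has a fixed cost.

\subsection{The cost of resampling}
We now consider operators that imitate an affine map. The only requirement is that pixels are sent roughly to the right place.

\begin{definition}[Resampling]\label{def:resampling}
Let $R\in\R^{\nu\times\nu}$ and $K\ge1$. An orthogonal operator $U$ \emph{implements $R$ with precision $K$} on $\Lambda\subset\Z^\nu$ if, for some $b\in\R^\nu$,
\[
\sum_{|n'-Rn-b|\le K}\langle U\delta_n,\delta_{n'}\rangle^2\ge\frac12\qquad\text{for all }n\in\Lambda .
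\]
\end{definition}

\begin{proposition}\label{prop:cost}
Under Assumption~\ref{ass:model}, there are $c,C>0$, depending only on $(h,t)$, such that every $U$ implementing $R$ with precision $K$ on a cube of $N^\nu$ pixels satisfies
\[
\Delta(U)\ge c\,\frac{\theta}{K}\,N^\nu-CN^{\nu-1},\qquad\text{where }\theta=\max_{i,l}\dist(R_{il},\Z).
\]
\end{proposition}

\begin{proof}
Assume $\theta>0$, and apply Theorem~\ref{thm:stable} with $\varepsilon=1/4$. For $g\in\Gamma$, Theorem~\ref{thm:exact} gives $g\delta_n=\pm\tau_{Mn}g\delta_0$, where $g\delta_0$ is a translate of one of finitely many vectors. So there are $K_0$, independent of $g$, and $b_g\in\Z^\nu$ such that $g\delta_n$ has norm at most $1/4$ outside the ball of radius $K_0$ around $Mn+b_g$.

Let $n$ be a pixel of the cube in a component with symmetry $g$. Then $U\delta_n$ has norm at most $1/2$ outside this ball. The ball must therefore meet the one in Definition~\ref{def:resampling}, which gives
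\begin{equation}\label{eq:drift}
|(R-M)n+b-b_g|\le K+K_0 .
\end{equation}
Let $e_1,\dots,e_\nu$ be the coordinate vectors and $J=\lfloor2(K+K_0)/\theta\rfloor+1$. Since $M$ has integer entries, $|(R-M)e_l|\ge\theta$ for some $l$. For this $l$, \eqref{eq:drift} cannot hold at both $n$ and $n+Je_l$.

It follows that every set $\{n+ue_l:0\le u\le J,\ 1\le l\le\nu\}$ contained in the cube meets $F$. There are at least $N^\nu-\nu JN^{\nu-1}$ such sets, and a pixel belongs to at most $2\nu J$ of them. Hence $\#F\ge N^\nu/(2\nu J)-N^{\nu-1}/2$. We conclude with $J\le CK/\theta$. \qed
\end{proof}

\section{Consequences for subpixel rotations}
We return to finite images, with $\Omega=\{1,\dots,N\}^2$ and $d=N^2$. We extend $G\in O(d)$ by the identity outside $\Omega$. We call $G$ a \emph{$(\vartheta,K)$-rotation} if it implements the rotation matrix of angle $\vartheta$ with precision $K$ on a central square of side $\lceil N/2\rceil$. Nothing is imposed on the other pixels. Set $[\vartheta]=\dist(\vartheta,\frac\pi2\Z)$. For a law $\pi$ on $(\vartheta,K)$-rotations with fixed $K$ and random $\vartheta$, let $\bar\vartheta$ be the mean of $[\vartheta]$.

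Let $h_\Omega$ be the matrix of $H$ on $\Omega$, and let $t_\Omega$ be the restriction of $t$. With Frobenius norms, define
\[
\Delta_\Omega(G)=\|G^Th_\Omega G-h_\Omega\|^2+\|(G^T)^{\otimes(m+1)}t_\Omega-t_\Omega\|^2=\Delta_\Omega(G^T).
\]
Suppose that $h$ and $t$ have finite range and satisfy Assumption~\ref{ass:model}. Only $O(N)$ of their nonzero entries have indices both inside and outside $\Omega$, and the extension of $G$ acts isometrically on the arrays with such mixed indices. Hence $\Delta(G)\le\Delta_\Omega(G)+CN$. For a rotation matrix we have $\theta\ge\dist(\sin[\vartheta],\Z)\ge[\vartheta]/3$. By Proposition~\ref{prop:cost}, every $(\vartheta,K)$-rotation satisfies
\begin{equation}\label{eq:finite}
\Delta_\Omega(G)\ge c\,[\vartheta]\,d/K-CN .
\end{equation}

\subsection{Equivariance error of convolutional denoisers}

\begin{assumption}\label{ass:net}
There are a finite set $B\subset\Z^2$ and a function $\Phi:\R^B\to\R$, square integrable for the standard Gaussian law, such that:

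\textbf{(a)} $D(x)_n=\Phi((x_{n+b})_{b\in B})$ whenever $n+B\subset\Omega$, and $\eE D(Z)_n^2\le C_0$ for all $n\in\Omega$, where $Z\sim\mathcal N(0,I_d)$ and $C_0$ does not depend on $N$;

\textbf{(b)} $\Phi$ is not a.e.\ equal to an affine function;

\textbf{(c)} for a standard Gaussian $z\in\R^B$, the offsets $b$ with $\eE[\Phi(z)z_b]\ne0$ generate $\Z^2$.
\end{assumption}

Condition (a) covers convolutional networks without strides, with Lipschitz activations, any depth and width, and the usual paddings. Condition (c) holds when the mean Jacobian couples a pixel to a horizontal and a vertical neighbor. The test input is a flat image with unit white noise. Other noise levels are obtained by rescaling $\Phi$. We write
\[
\mathrm{Err}(G)=\eE\|G^TD(GZ)-D(Z)\|^2 .
\]

\begin{theorem}\label{thm:net}
Under Assumption~\ref{ass:net}, there are $c,C>0$, depending only on $(B,\Phi,C_0)$, such that the following statements hold.

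\textbf{(i)} Every $(\vartheta,K)$-rotation satisfies $\frac1d\mathrm{Err}(G)\ge c[\vartheta]/K-C/N$.

\textbf{(ii)} If $|\vartheta|\le\pi/4$ and $N\ge C$, some permutation matrix is a $(\vartheta,2)$-rotation with $\frac1d\mathrm{Err}(G)\le C(|\vartheta|+1/N)$.

\textbf{(iii)} For every law $\pi$ on $(\vartheta,K)$-rotations,
\[
\tfrac1d\,\eE\|\tilde D(Z)-D(Z)\|^2\ge(c\bar\vartheta/K-C/N)_+^2 .
\]
\end{theorem}

For fixed $K\ge2$ and $C_K/N\le|\vartheta|\le\pi/4$, with $C_K$ large enough, the optimal error per pixel is thus of order $|\vartheta|$. This order is reached without any interpolation.

\begin{proof}
(i) Expand each coordinate of $D$ in Hermite polynomials. The coefficients of degree $l$ form a tensor $a_l$ with one output index and $l$ symmetric input indices, and $\eE\|D(Z)\|^2=\sum_ll!\,\|a_l\|^2$. The map $D^G=G^TD(G\,\cdot)$ has coefficients $(G^T)^{\otimes(l+1)}a_l$. Therefore
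\[
\mathrm{Err}(G)=\sum_ll!\,\|(G^T)^{\otimes(l+1)}a_l-a_l\|^2 .
\]
By Assumption~\ref{ass:net}(b), $\Phi$ has a nonzero Hermite component of some degree $m\ge2$. Translating its components of degrees $1$ and $m$ over the grid defines finite-range kernels $h$ and $t$. They satisfy Assumption~\ref{ass:model}, by Assumption~\ref{ass:net}(c).

The tensors $a_1-h_\Omega$ and $a_m-t_\Omega$ vanish except at $O(N)$ output indices, and each of these slices has bounded norm. Hence $\mathrm{Err}(G)\ge\frac12\Delta_\Omega(G)-CN$, and~\eqref{eq:finite} gives (i).

(ii) We round the three shears of Paeth's rotation~\cite{paeth} to integers. The details are in Appendix~\ref{app:shear}.

(iii) In the Gaussian space $L^2$, the maps $D$ and $D^G$ have the same norm. So $\langle D,D-\tilde D\rangle=\frac12\eE_\pi\mathrm{Err}(G)$. We conclude by (i), the Cauchy--Schwarz inequality and $\|D\|^2\le C_0d$. \qed
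\end{proof}

\subsection{Bias of ERED with the exact denoiser}

\begin{assumption}\label{ass:prior}
The prior $p$ is the law of the restriction to $\Omega$ of a centered stationary field $X$ on $\Z^2$ with finite moments of all orders. The field is not Gaussian, and the support of its covariance generates $\Z^2$. For some integer $\rho$, its restrictions to sets at distance greater than $\rho$ are independent.
\end{assumption}

Typical examples are centered shot noise and dead leaves models with bounded shapes, sampled after a compactly supported blur. Let $h$ be the covariance of $X$, and let $t$ be a nonzero cumulant of order $m+1\ge3$. Both have finite range, and Assumption~\ref{ass:model} holds.

\begin{theorem}\label{thm:prior}
Under Assumption~\ref{ass:prior}, there are $c,C>0$, depending only on the law of $X$ and on $m$, such that for all $N$, all $\sigma\in(0,1]$ and every law $\pi$ on $O(d)$,
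\begin{equation}\label{eq:gap}
\eE\big[r_\sigma^\pi(Y)-r_\sigma(Y)\big]\ge\frac cd\,\eE_{G\sim\pi}\Delta_\Omega(G)^2,\qquad Y\sim p_\sigma .
\end{equation}
If $\pi$ is a law on $(\vartheta,K)$-rotations and $\beta=(c\bar\vartheta/K-C/N)_+$, then
\begin{align}
\frac1d\,\eE\big[r_\sigma^\pi(Y)-r_\sigma(Y)\big]&\ge\beta^2,\label{eq:bias1}\\
\frac1d\int_0^1\eE\|s_\sigma^\pi(uY)-\nabla r_\sigma(uY)\|^2\,du&\ge\frac{\beta^4}{h(0)+1}.\label{eq:bias2}
\end{align}
\end{theorem}

\begin{proof}
Fix $G$, and let $p'$ be the density of $GY$. The function $r_\sigma$ is smooth, bounded below, and at most quadratic by Jensen's inequality. Since $p'(GY)=p_\sigma(Y)$,
\begin{equation}\label{eq:kl}
\eE[r_\sigma(GY)-r_\sigma(Y)]=\KL(p'\|p_\sigma).
\end{equation}

Let $B_n=\{n'\in\Omega:|n'-n|\le m\rho\}$, and let $\KL_n$ be the divergence between the marginals of $p'$ and $p_\sigma$ on $B_n$. Set $L=(2m+1)\rho+1$. When $n$ runs over one class modulo $L\Z^2$, these windows are disjoint and independent under $p_\sigma$. Relative entropy with respect to a product law is superadditive. Summing over the classes gives
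\begin{equation}\label{eq:super}
\sum_{n\in\Omega}\KL_n\le L^2\KL(p'\|p_\sigma).
\end{equation}

For a unit vector $v$, the variable $\langle v,Y\rangle$ is centered. Its cumulants are bounded uniformly in $v$, $N$ and $\sigma\le1$, by~\eqref{eq:holder} applied to the cumulants of $X$. The coordinates of $Y$ and $GY$ thus have uniformly bounded moments of each order. Let $\varphi$ be a monomial of degree at most $m+1$ in the pixels of $B_n$. The Cauchy--Schwarz inequality and the bound $\int(\sqrt{f'}-\sqrt f)^2\le\KL(f'\|f)$ give
\[
|\eE\varphi(GY)-\eE\varphi(Y)|\le\big(2\eE\varphi(GY)^2+2\eE\varphi(Y)^2\big)^{1/2}\KL_n^{1/2}\le C\KL_n^{1/2}.
\]
Cumulants are polynomials in the moments. The same bound therefore holds for differences of cumulants of order at most $m+1$ with indices in $B_n$.

The cumulants of order $m+1$ of $Y$ and $GY$ are $t_\Omega$ and $t'=G^{\otimes(m+1)}t_\Omega$. They have the same Frobenius norm. Also, $t(n_0,\dots,n_m)$ vanishes unless all indices are within distance $m\rho$ of $n_0$. Hence
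\[
\|t'-t_\Omega\|^2=2\langle t_\Omega,t_\Omega-t'\rangle\le C\sum_n\KL_n^{1/2}.
\]
The same argument applies to $Gh_\Omega G^T-h_\Omega$, which is the difference of the two covariances. With~\eqref{eq:super}, we obtain $\Delta_\Omega(G)^2\le Cd\KL(p'\|p_\sigma)$. Averaging over $G$ and using~\eqref{eq:kl} proves~\eqref{eq:gap}. Inequality~\eqref{eq:bias1} follows from~\eqref{eq:finite} and Jensen's inequality, after adjusting the constants.

Finally, $w=r_\sigma^\pi-r_\sigma$ vanishes at $0$, so $w(Y)=\int_0^1\langle\nabla w(uY),Y\rangle\,du$. The Cauchy--Schwarz inequality and $\eE\|Y\|^2\le d(h(0)+1)$ give~\eqref{eq:bias2}. \qed
\end{proof}

For uniformly distributed angles and fixed $K$, the number $\beta$ stays away from zero on large images, and it does not depend on $\sigma$. By Proposition~\ref{prop:jensen}, a $\pi$-equivariant prior would give $r_\sigma^\pi=r_\sigma$. The equivariance hypothesis in the consistency results of~\cite[Propositions 4 and 5]{rlp} therefore fails on large images for all these priors and all these rotation schemes. By~\eqref{eq:bias2}, the score is also biased, on noisy images of reduced contrast.

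\begin{remark}
Let $e(s)$ be the excess mean square error of $G^TD_s^*(G\,\cdot)$ over the MMSE denoiser $D_s^*$, averaged over $G\sim\pi$. By~\eqref{eq:kl} and Verd\'u's formula for mismatched estimation~\cite{verdu}, the left side of~\eqref{eq:gap} equals $\int_\sigma^\infty e(s)s^{-3}ds$. So~\eqref{eq:bias1} also bounds the denoising loss per pixel, integrated over noise levels.
\end{remark}

\section{Conclusion}
For local, correlated and non-Gaussian models, the orthogonal symmetries available to an equivariant method are finite in number up to whole-pixel translations (Theorem~\ref{thm:exact}). Approximate symmetries are patchworks of these (Theorem~\ref{thm:stable}). Subpixel rotations thus have a cost per pixel that no orthogonal scheme of bounded precision can remove (Theorems~\ref{thm:net} and~\ref{thm:prior}). This agrees with the ranking of transformations observed in~\cite{rlp}.

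Our constants come from a compactness argument and depend on the model, so they do not predict the size of the observed loss. The quantitative bounds do not cover non-orthogonal interpolation or transformations that mix color channels. We also do not know whether the square in~\eqref{eq:bias1} is needed for small angles.

\appendix
\section{Technical proofs}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:regular}}
Let $\mu_q^{(2)}$ be the modulation of the second factor of $(\ell^2)^{\otimes m}$. This factor exists because $m\ge2$. By~\eqref{eq:V}, the Fourier transform of $(V\mu_q-\mu_q^{(2)}V)x$ is
\[
\big(\hat t(k_1,k_2,\dots,k_m)-\hat t(k_1,k_2-q,\dots,k_m)\big)\,\hat x(k_1+\dots+k_m-q).
\]
Since $\hat t$ is uniformly continuous, $\omega(q)=\|V\mu_q-\mu_q^{(2)}V\|$ tends to $0$ with $q$. The unitary $\mu_q^{(2)}$ commutes with $A\otimes I$. Hence
\[
\|\mu_q^*\cE(A)\mu_q-\cE(A)\|\le2\|V\|\,\|A\|\,\omega(q)\to0 .
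\]
Formula~\eqref{eq:V} also gives $\widehat{\cE(\mu_q)x}(k)=\kappa_q(k)\hat x(k-q)$, with
\[
\kappa_q(k)=\int_{\T^{m-1}}\hat t(k_1-q,k_2,\dots,k_m)\,\overline{\hat t(k_1,k_2,\dots,k_m)}\,dk_2\cdots dk_m
\]
and $k_1=k-k_2-\dots-k_m$. This function is jointly continuous. By Fubini's theorem and Assumption~\ref{ass:model}(b), $\kappa_0>0$ almost everywhere. \qed

\subsection{Proof of Lemma~\ref{lem:commutant}}
Suppose that $\hat h$ has the same derivatives of all orders at $k,k'\in O$. The function $\hat h(k+\cdot)-\hat h(k'+\cdot)$ is analytic on a connected open set with finite complement, and it vanishes to infinite order at $0$. It is therefore zero. So $k-k'$ is a period of $\hat h$, and $k=k'$.

Let $A$ be regular and commute with $H$. By Fuglede's theorem, it commutes with $H^*$. Let $\mathcal S$ be the set of real functions $f$, smooth on $O$, such that $A$ commutes with the convolution $e^{isf}$ for all $s\in\R$. It contains the real and imaginary parts of $\hat h$. We show that it is stable under differentiation.

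If $f\in\mathcal S$, then $\mu_q^*A\mu_q$ commutes with $e^{isf(\cdot+q)}$, while $A$ commutes with $e^{-isf}$. Hence, uniformly in $s$,
\[
\big\|[A,e^{is(f(\cdot+q)-f)}]\big\|\le2\|\mu_q^*A\mu_q-A\| .
\]
Take $q=ue_l$, replace $s$ by $s/u$, and let $u\to0$. The right side tends to zero. The symbols on the left have modulus one and converge a.e.\ to $e^{is\partial_lf}$, so the corresponding convolutions converge strongly. Thus $\partial_lf\in\mathcal S$.

The set $\mathcal S$ therefore contains a countable family that separates the points of $O$. It follows that $A$ commutes with all of $L^\infty(\T)$, and in particular with translations. \qed

\subsection{Proof of Lemma~\ref{lem:scalar}}
(a) Let $U\in\Gamma$ be a convolution, and let $\xi=U\delta_0$. Apply $VU=U^{\otimes m}V$ to $\delta_0$, use~\eqref{eq:V}, and divide by $\hat t$. This gives
\[
\hat\xi(k_1+\dots+k_m)=\hat\xi(k_1)\cdots\hat\xi(k_m)\quad\text{a.e.}
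\]
For $n\ne n'$, the Fourier coefficients at $(n',n,\dots,n)$ give $0=\xi(n')\xi(n)^{m-1}$. So $\xi$ is supported at one point. It is a real unit vector, hence $\xi=\pm\delta_b$.

(b) We have $\cE(Q)=V^*VQ=\kappa_0Q$. This operator is regular by Lemma~\ref{lem:regular} and commutes with $H$. By Lemma~\ref{lem:commutant} it is a convolution, so $\kappa_0[Q,\tau_a]=0$ for all $a$. The operator $\kappa_0$ is injective. Thus $Q$ is a convolution, with some symbol $f$. Applying $VQ=(Q\otimes I)V$ to $\delta_0$ gives $f(k_1+\dots+k_m)=f(k_1)$ a.e. Since $m\ge2$, these two arguments are independent and uniform on $\T$. Hence $f$ is constant. \qed

\subsection{Proof of Theorem~\ref{thm:net}(ii)}\label{app:shear}
Place the origin at a central pixel of $\Omega$. The rotation matrix factors as $R=S_1S_2S_1$, where
\[
S_1(n_1,n_2)=(n_1-n_2\tan(\vartheta/2),\,n_2),\qquad S_2(n_1,n_2)=(n_1,\,n_2+n_1\sin\vartheta).
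\]
Round the displacement in each shear to the nearest integer. Each rounded shear is a bijection of $\Z^2$. Let $\phi$ be their composition. The three rounding errors have modulus at most $1/2$. They reach the output along the vectors $(\cos\vartheta,\sin\vartheta)$, $(-\tan(\vartheta/2),1)$ and $(1,0)$. Hence $\|\phi(n)-Rn\|_2\le2$.

Let $\mathcal O\subset\Omega$ be the set of pixels in the Euclidean disc of radius $N/2-2$. Define a permutation $\phi'$ of $\Omega$ as follows. It equals $\phi$ on $\mathcal O\cap\phi^{-1}(\mathcal O)$ and the identity outside $\mathcal O$. It maps $\mathcal O\setminus\phi^{-1}(\mathcal O)$ onto $\mathcal O\setminus\phi(\mathcal O)$ by any bijection. These last two sets lie within distance $2$ of the circle, so they have $O(N)$ elements. For large $N$, the matrix defined by $G\delta_n=\delta_{\phi'(n)}$ is a $(\vartheta,2)$-rotation.

Call $n$ good if $n+B\subset\Omega$ and $\phi'(n+b)=\phi'(n)+b$ for all $b\in B$. At a good pixel, $(G^TD(Gx))_n=D(x)_n$ for every $x$. All intermediate images of $\mathcal O$ lie in a disc of radius $O(N)$. In that disc, the displacement of each rounded shear changes across only $O(1+|\vartheta|N)$ rows or columns. A pixel that is not good lies within bounded distance of the circle or of the boundary of $\Omega$, or comes within bounded distance of one of these lines just before the corresponding shear. Since the shears are bijections, there are $O(N+|\vartheta|N^2)$ such pixels. Each contributes at most $4C_0$ to $\mathrm{Err}(G)$. \qed

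\end{document}
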